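# Reaching the Oracle Risk in Active Regression with Linearly Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active linear regression in dimension $d$, when the model is misspecified and the size of the residuals varies over the domain in an unknown way. Given a partition into $K$ strata, an oracle that knows these sizes can place $m$ labels so as to obtain excess risk $\rho/m$ to first order. Sabato and Munos (2014) approached this risk, up to a constant factor and a remainder of order $m^{-6/5}$, for $m\gtrsim(d\log d)^{5/4}$. They asked whether a super-linear dependence on $d$ is unavoidable, and whether their rates are optimal. The answer to both questions is no. Under their assumption that residuals are at most $b$ times the norm of the whitened input, we obtain expected excess risk
$$(1+\varepsilon)\frac{\rho}{m}+O\Big(\frac{Kb^2d^2}{\varepsilon^2m^2}\Big)\qquad\text{for all } m\gtrsim d/\varepsilon^2 .$$
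The bound holds simultaneously for all partitions in a hierarchy. We also prove a lower bound with the same remainder.

## 1 Introduction

Our aim is to determine how many labels a learner needs in order to do as well as an oracle that knows where the residuals of a regression problem are large. The learner knows the distribution of the inputs. It requests $m$ labels sequentially, at inputs of its choice, and returns a linear predictor. The conditional mean of the label need not be linear, and its variance need not be constant.

If the residuals were known, one would divide the domain into strata and sample more where they are large. This gives excess risk $\rho/m$ to first order, where $\rho$ is called the *oracle risk* of the partition. The learner faces a circular problem: it needs a good predictor to see where the residuals are large, and it needs to know where they are large to obtain a good predictor.

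Sabato and Munos (2014) introduced this benchmark and gave a three-stage algorithm, whose guarantee we recall in Section 2.4. They left open whether the budget must be super-linear in $d$, whether their rates are the best possible, and whether dynamic allocation is useful. We know of no later improvement of their bound.

Much subsequent work concerns another benchmark, $dL^\star/m$, where $L^\star$ is the optimal loss (Dereziński et al., 2018). Chen and Price (2019) attain it up to a constant for $m\gtrsim d$. These methods choose inputs without looking at labels, and $dL^\star$ can be $K$ times larger than $\rho$. Fontaine et al. (2021) adapt to unknown variances, but in a well-specified model on finitely many inputs.

For the integration of a scalar function, Carpentier and Munos (2012) identified the regret rate $K^{1/3}m^{-4/3}$, and Carpentier and Munos (2013) compete with the best partition of a hierarchy. Both results concern a proxy for the mean squared error, and neither involves learning a $d$-dimensional predictor.

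**Contributions:**

- We give an algorithm, Screen–Repair–Allocate (SRA), which attains the oracle risk with a leading constant arbitrarily close to one, from a budget linear in $d$. It allocates labels dynamically and selects the partition from the data. The bound has no logarithmic factor and no dependence on moments of the inputs.
- We prove that its remainder is optimal. In particular, for large $m$, the minimax regret with respect to the oracle has order $b^2d^2K^{1/3}m^{-4/3}$.

Section 2 sets up the problem and recalls the earlier bound. Section 3 presents two sampling schemes, the algorithm and the results. The proofs of the lemmas and theorems are in the Supplementary Material.

## 2 Preliminaries

Throughout, $C$ and $c$ denote positive absolute constants whose values may change from line to line.

### 2.1 The regression problem

Let $(X,Y)\sim D$ be square integrable in $\mathbb R^d\times\mathbb R$, with $X\ne0$ almost surely and $\Sigma=\mathbb E XX^\top$ invertible. Write $\|x\|_*^2=x^\top\Sigma^{-1}x$. The loss $L(w)=\mathbb E(Y-X^\top w)^2$ has minimiser $w^\star$ and minimum $L^\star$.

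The marginal $D_X$ is known. At each step the learner draws an input from any distribution with a density with respect to $D_X$, and may request an independent label from $D_{Y|X}$. Only labels are counted. We use the assumption of Sabato and Munos (2014).

**Assumption 1.** For a known $b>0$, $|Y-X^\top w^\star|\le b\|X\|_*$ almost surely.

### 2.2 Partitions and the oracle risk

The oracle risk of a finite measurable partition $\mathcal A$ of $\mathbb R^d$ is
$$\rho_{\mathcal A}=\Big(\sum_{A\in\mathcal A}\sqrt{D_X(A)\,\mathbb E\big[\|X\|_*^2(Y-X^\top w^\star)^2\mathbf 1_A(X)\big]}\Big)^2 .$$
Strata of probability zero are ignored. The learner is given a countable family $\mathfrak P$ of partitions.

**Assumption 2.** $\sum_{\mathcal A\in\mathfrak P}4^{-|\mathcal A|}\le1$.

This holds for a single partition. It also holds for all finite prunings of a binary hierarchy, since these are counted by the Catalan numbers. Let $\pi$ be the probability on $\mathfrak P$ proportional to $4^{-|\mathcal A|}$, so that $\pi(\mathcal A)\ge4^{-|\mathcal A|}$.

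### 2.3 Normal form and static strategies

Let $\mu$ have density $\|x\|_*^2/d$ with respect to $D_X$. Write $Pf$ for the mean of $f(x,y)$ when $x\sim\mu$ and $y\sim D_{Y|x}$. The learner can compute $Pf$ when $f$ is a known function of $x$ alone. Set
$$z=\frac{\sqrt d\,\Sigma^{-1/2}x}{\|x\|_*},\qquad v=\frac{\sqrt d\,y}{\|x\|_*},\qquad \theta=\Sigma^{1/2}w,\qquad r=v-z^\top\theta^\star,\qquad B=b\sqrt d .$$
Then $L(w)-L^\star=|\theta-\theta^\star|^2$, and
$$|z|^2=d,\quad P[zz^\top]=I,\quad P[zv]=\theta^\star,\quad P[zr]=0,\quad Pr^2=L^\star,\quad |r|\le B .$$

From now on, densities are taken with respect to $\mu$. Let $\phi$ be a density and $f$ a known function of $(x,y)$ that vanishes where $\phi$ does. From $k$ fresh labelled points drawn from $\phi$, define
$$\mathrm{IS}(f,\phi,k)=\frac1k\sum_{i=1}^k\frac{z_if(x_i,y_i)}{\phi(x_i)} .$$
With the convention $0/0=0$,
$$\mathbb E\,\mathrm{IS}(f,\phi,k)=P[zf],\qquad \mathbb E\big|\mathrm{IS}(f,\phi,k)-P[zf]\big|^2\le\frac dk\,P[f^2/\phi].\tag{1}$$

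Let $g_A$ be the density of $D_X(\cdot\mid A)$. By Cauchy–Schwarz, $\rho_{\mathcal A}$ is the minimum of $d\,P[r^2/\phi]$ over mixtures $\phi$ of the $g_A$. Put $\mathcal G_{\mathcal A}=\{1\}\cup\{g_A:A\in\mathcal A\}$, regarded as a list of $|\mathcal A|+1$ densities. Let $\Phi_{\mathcal A}$ be its convex hull.

### 2.4 The earlier bound

For one partition with $K$ strata and $m\ge C(d\log d\,\log(1/\delta))^{5/4}$, Sabato and Munos (2014) bound the excess risk, with probability $1-\delta$, by $C\rho_{\mathcal A}\log(3/\delta)/m$ plus three terms of order $m^{-6/5}$. Up to logarithms, one of these terms is
$$d\,b\,K^{1/4}\big(\rho_{\mathcal A}\,\mathbb E\|X\|_*^4\big)^{1/2}m^{-6/5}.$$
Since $\rho_{\mathcal A}\le b^2\,\mathbb E\|X\|_*^4$, it falls below $\rho_{\mathcal A}/m$ only if $m\ge d^5K^{5/4}$.

## 3 Algorithm SRA

### 3.1 Sampling schemes

**Frames.** The first scheme produces a small sample that covers every direction. It is a version of the barrier method of Batson et al. (2012), randomised by Lee and Sun (2015) and applied to regression by Chen and Price (2019).

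**Lemma 1.** *Let $n\ge1152\,d$. One can draw $n$ labelled points and weights $\omega_i>0$ such that $\hat Pf=\sum_i\omega_if(x_i,y_i)$ has the following properties.*

*(a) Almost surely, $\frac34I\preceq\hat P[zz^\top]\preceq\frac54I$. In particular $\hat P1\le\frac54$.*

*(b) For fixed $f,f'\ge0$, $\ \mathbb E\hat Pf\le2Pf$ and $\mathbb E[\hat Pf\,\hat Pf']\le2\,Pf\,Pf'+\frac4nP[ff']$.*

*(c) The vector $\xi=\hat P[zr]$ satisfies $\mathbb E\,\xi\xi^\top\preceq\frac{4B^2}{n}I$.*

We call $\hat P$ a *frame* of size $n$.

**Allocation.** The second scheme learns a sampling density for a given bounded function.

**Lemma 2.** *Let $F(x,y)\in[0,M]$ be a known function, $\gamma\in(0,\frac12]$ and $k\ge1$. There is a procedure $\mathrm{Allocate}(F,\gamma,k)$ that uses $2k$ labels and returns a density $\hat\phi\ge\gamma$ such that, for all $\mathcal A\in\mathfrak P$ and $\phi\in\Phi_{\mathcal A}$,*
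$$\mathbb E\,P[F/\hat\phi]\le P\Big[\frac{F}{\gamma+(1-\gamma)\phi}\Big]+\frac{9M|\mathcal A|}{\gamma k}.$$

### 3.2 Description of the algorithm

SRA has one integer parameter $n$, with $1152\,d\le n\le m/16$. An Exploration Phase builds a first estimate from at most $5n$ labels. An Exploitation Phase spends the remaining labels.

**Exploration Phase: screening.** We treat each candidate density as a model for the noise variance and fit all these models on the same data. We keep the prediction and the predictive variance of one of them.

1. Draw a frame $\hat P$ of size $n$, then $n$ independent labelled points from $P$, indexed $n+1,\dots,2n$. Put $a_i=n\omega_i$ for $i\le n$ and $a_i=1$ otherwise.
2. Let $\Pi$ be the law of the function
$$h=1+\sum_{g\in\mathcal G_{\mathcal A}}q_g\,\frac{g}{1+\hat Pg},$$
where $\mathcal A\sim\pi$ and $q$ is uniform on the simplex indexed by $\mathcal G_{\mathcal A}$.
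3. For $n\le t\le2n$, define
$$W_t(h)=\min_\theta\sum_{i\le t}a_i\frac{(v_i-z_i^\top\theta)^2}{h(x_i)},\qquad G_t(h)=\sum_{i\le t}a_i\frac{z_iz_i^\top}{h(x_i)},$$
and let $\hat\theta_t(h)$ be the minimiser.
4. Draw $t$ uniformly in $\{n,\dots,2n-1\}$. Draw $h$ from $\Pi_t(dh)\propto e^{-W_t(h)/B^2}\Pi(dh)$. Set
$$\hat v(x)=z^\top\hat\theta_t(h),\qquad\psi(x)=h(x)+z^\top G_t(h)^{-1}z .$$

**Exploration Phase: repair.** Screening controls only a truncated loss, so $\hat v$ may have large errors on a small set. We locate that set by reusing one frame many times.

5. Let $S(u)=\operatorname{sign}(u)\,(|u|-5B\sqrt{\psi})_+$. Put $\tilde f=S(v-\hat v)$ and $\bar f=v-\hat v-\tilde f$. Compute
$$\bar\theta=P[z\hat v]+\mathrm{IS}(\bar f,\ \psi/P\psi,\ n).$$
6. Draw a new frame $\hat P'$ of size $n$. Let $\beta_0$ minimise $\hat P'(v-z^\top\beta)^2$, and put $\tilde f_0=S(z^\top\beta_0-\hat v)$.
7. Let $H=\lfloor\log_2n\rfloor$. For $j=0,\dots,H-1$, set
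$$\beta_j'=\beta_j+\hat P'[z(v-z^\top\beta_j)],\qquad R_j=\{x:|z^\top\beta'_j-\hat v|>4B\sqrt\psi\},$$
$$\beta_{j+1}=\bar\theta+P[z\tilde f_0\mathbf 1_{R_j}]+\mathrm{IS}\big((\tilde f-\tilde f_0)\mathbf 1_{R_j},\ \mathbf 1_{R_j}/\mu(R_j),\ 2^j\big).$$
The last term is omitted if $\mu(R_j)=0$. Put $\theta_0=\beta_H$.

**Exploitation Phase.** Let $J$ be the largest integer with $4^{J+1}n\le m$, and let $N=m-(2^{J+2}+1)n$. Put $n_j=4^jn$ for $1\le j<J$, and $n_J=N-\sum_{j<J}n_j$.

8. For $j=1,\dots,J$, put $f_j=v-z^\top\theta_{j-1}$ and compute
$$\phi_j=\mathrm{Allocate}\big(\min(f_j^2,4B^2),\,2^{-j},\,2^jn\big),\qquad\theta_j=\theta_{j-1}+\mathrm{IS}(f_j,\phi_j,n_j).$$
9. Output $\hat w=\Sigma^{-1/2}\hat\theta$, where $\hat\theta=\frac1N\sum_{j=1}^Jn_j\theta_j$.

Using the current estimate as a control variate, as in Step 8, goes back to Halton (1962).

### 3.3 Main results

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\varepsilon\in(0,1]$ and let $m\ge Cd/\varepsilon^2$. With $n=\lfloor c\varepsilon^2m\rfloor$, SRA uses at most $m$ labels and satisfies*
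$$\mathbb E L(\hat w)-L^\star\le\inf_{\mathcal A\in\mathfrak P}\Big[(1+\varepsilon)\frac{\min(\rho_{\mathcal A},\,dL^\star)}{m}+C\,\frac{|\mathcal A|\,b^2d^2}{\varepsilon^2m^2}\Big].$$

**Theorem 2.** *Let $d,K\ge2$, $b>0$, $0<\varepsilon\le1/3200$ and $m\ge\max(20d/\varepsilon^2,\,K/\varepsilon^3)$. There are a marginal $D_X$ and a partition $\mathcal A$ with at most $K$ strata for which the following holds. For every learner using $m$ labels, some distribution with this marginal satisfies Assumption 1 and*
$$\mathbb E L(\hat w)-L^\star\ge(1+\varepsilon)\frac{\rho_{\mathcal A}}m+c\,\frac{Kb^2d^2}{\varepsilon^2m^2},\qquad\rho_{\mathcal A}\ge c\,\frac{Kb^2d^2}{\varepsilon^3m}.$$

The proofs are in Appendices C and D.

Call $\mathbb EL(\hat w)-L^\star-\rho_{\mathcal A}/m$ the *regret*. Taking $\varepsilon=(K/m)^{1/3}$ in both theorems, and using $dL^\star\le b^2d^2$, gives its minimax order.

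**Corollary 1.** *Let $d,K\ge2$ and $m\ge C(K+d^3/K^2)$. In the worst case over marginals and over partitions with at most $K$ strata, the minimax regret under Assumption 1 is $\Theta(b^2d^2K^{1/3}m^{-4/3})$.*

### 3.4 Discussion

**The budget needed to match the oracle:** Put $m_0=Kb^2d^2/\rho_{\mathcal A}$. By Theorem 1, the excess risk is at most $(1+\varepsilon)\rho_{\mathcal A}/m$ once
$$m\ge C\big(d/\varepsilon^2+m_0/\varepsilon^3\big).$$
Theorem 2 shows that the second term is necessary up to a constant. At least $d$ labels are necessary even without noise. For a fixed small $\varepsilon$, the required budget is therefore $\Theta(d+m_0)$.

For example, take $\|x\|_*$ constant and $K$ equally likely strata. Let the residuals have maximal size on one stratum and vanish elsewhere. Then $m_0=K^3$ and $\rho_{\mathcal A}=dL^\star/K$. With $K=d^{1/3}$, a budget of $O(d)$ labels already improves on $dL^\star/m$ by a factor of order $d^{1/3}$.

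**High probability:** Run $k=\lceil8\log(1/\delta)\rceil$ independent copies with $\varepsilon=1$ and $\lfloor m/k\rfloor$ labels each. Following Hsu and Sabato (2014), return the estimate $\hat\theta$ that is the centre of the smallest ball containing more than half of the estimates. By the inequalities of Markov and Hoeffding, with probability $1-\delta$ more than half lie within twice the root mean squared error of $\theta^\star$. The returned one then lies within six times that error. Hence, for $\delta\le\frac12$ and $m\ge Cd\log(1/\delta)$, with probability $1-\delta$,
$$L(\hat w)-L^\star\le C\inf_{\mathcal A\in\mathfrak P}\Big[\frac{\rho_{\mathcal A}\log(1/\delta)}m+\frac{|\mathcal A|b^2d^2\log^2(1/\delta)}{m^2}\Big].$$
This is directly comparable with Section 2.4.

**The choice of partition:** With $\varepsilon=m^{-1/4}$, Theorem 1 gives $\limsup_m m(\mathbb EL(\hat w)-L^\star)\le\inf_{\mathcal A\in\mathfrak P}\rho_{\mathcal A}$. No sequence of partitions has to be tuned to the distribution.

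**Limitations:** We do not know whether the requirement $m\gtrsim d/\varepsilon^2$ has the best dependence on $\varepsilon$. The constants are not optimised. The results concern labels rather than running time, although for a single partition Step 4 samples from a log-concave density and Allocate solves a convex program.

## Conclusion

In misspecified linear regression, the oracle risk of a stratification can be approached from a budget linear in the dimension. The cost of not knowing the residuals is the remainder in Theorem 1, which is optimal up to a constant. Selecting the stratification from a hierarchy does not change its order.

# Supplementary Material

## A Proof of Lemma 1

**Step 1. The process.** Let $A_t=\sum_{i\le t}\omega_iz_iz_i^\top$. Define the barriers $\bar a_t=\frac18+\frac{9t}{8n}$ and $\underline a_t=-\frac18+\frac{7t}{8n}$, and the potential
$$\Psi_t=\operatorname{tr}(\bar a_tI-A_t)^{-1}+\operatorname{tr}(A_t-\underline a_tI)^{-1},\qquad\Psi_0=16d .$$
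Suppose that $\underline a_tI\prec A_t\prec\bar a_tI$ and $\Psi_t\le32d$. Then $A_t-\underline a_tI\succeq\frac1{32d}I\succeq\frac2nI$. Hence
$$U=(\bar a_{t+1}I-A_t)^{-1}\quad\text{and}\quad V=(A_t-\underline a_{t+1}I)^{-1}$$
are positive definite, with $\operatorname{tr}(U+V)\le64d$. Draw the next point from the density
$$p=\frac12+\frac{z^\top(U+V)z}{2\operatorname{tr}(U+V)},$$
and give it weight $\omega=1/(np)$. If the potential ever exceeds $32d$, declare failure and draw the remaining points with $p=1$.

**Step 2. Probability of success.** We have $\omega z^\top(U+V)z\le128d/n\le\frac19$, so $A_{t+1}$ lies strictly between the new barriers. Also, $\omega zz^\top$ has conditional mean $I/n$. The Sherman–Morrison formula gives
$$\mathbb E[\Psi_{t+1}\mid\text{past}]\le\operatorname{tr}U+\frac9{8n}\operatorname{tr}U^2+\operatorname{tr}V-\frac9{10n}\operatorname{tr}V^2\le\Psi_t .$$
The last step applies $\frac1{a+\delta}\ge\frac1a-\frac\delta{a^2}$ to each eigenvalue, with $\delta=-\frac9{8n}$ and $\delta=\frac7{8n}$.

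The stopped potential is thus a nonnegative supermartingale, and failure has probability at most $\frac12$. On success, (a) holds. We repeat the process until it succeeds, and only then request the labels.

**Step 3. Moments.** Consider one unconditioned run, with labels attached. Each term $\omega_if(x_i,y_i)$ has conditional mean $Pf/n$, and $\omega_i\le2/n$. Expanding the products gives
$$\mathbb E\hat Pf=Pf,\qquad\mathbb E[\hat Pf\,\hat Pf']\le Pf\,Pf'+\tfrac2nP[ff'],\qquad\mathbb E\,\xi\xi^\top\preceq\tfrac2nP[r^2zz^\top]\preceq\tfrac{2B^2}nI,$$
where the third bound uses $P[zr]=0$. Conditioning on success at most doubles the expectation of a nonnegative variable. This proves (b) and (c). ∎

## B Proof of Lemma 2

Borsos et al. (2019) used exp-concavity to learn mixtures of sampling densities. We avoid logarithmic factors through a leave-one-out argument, in the spirit of Koren and Levy (2015). We then aggregate as in Juditsky et al. (2008).

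**Step 1. One partition.** Fix $\mathcal A$ and let $K=|\mathcal A|$. For $q$ in the simplex, put $\phi_q=\gamma+(1-\gamma)\sum_{g\in\mathcal G_{\mathcal A}}q_g\,g$. Let $\nu=3M/\gamma$. From $k$ independent points of $P$, the same for all partitions, compute the minimiser of
$$\sum_j\frac{F(x_j,y_j)}{\phi_q(x_j)}-\nu\sum_g\log q_g .\tag{2}$$
Call the resulting density $\phi_{\mathcal A}$.

For the analysis, take $k+1$ points. Let $q$ minimise (2) on all of them, and put $\ell_j=F(x_j,y_j)/\phi_q(x_j)\le\nu/3$. The minimiser is interior. By convexity and the first-order condition, every $q^\circ$ in the simplex satisfies
$$\sum_j\frac{F(x_j,y_j)}{\phi_{q^\circ}(x_j)}\ge\sum_j\ell_j+\nu\sum_g\Big(\frac{q^\circ_g}{q_g}-1\Big)\ge\sum_j\ell_j-\nu(K+1).\tag{3}$$

**Step 2. Stability.** Let $q'$ minimise (2) with point $i$ removed. Put
$$e_g=q'_g/q_g-1,\qquad\bar e=\max_g|e_g|,\qquad\delta_j=\phi_{q'}(x_j)/\phi_q(x_j)-1 .$$
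Then $|\delta_j|\le\bar e$. Subtracting the two first-order conditions in the direction $q'-q$ gives
$$\sum_{j\ne i}\ell_j\delta_j^2\frac{2+\delta_j}{(1+\delta_j)^2}+\nu\sum_g\frac{e_g^2}{1+e_g}=-\ell_i\delta_i .$$
All terms on the left are nonnegative. So $\nu\bar e^2/(1+\bar e)\le\nu\bar e/3$, which yields $\bar e\le\frac12$. Each fraction in the first sum is then at least $1$, and the second term is at least $\frac23\nu\bar e^2\ge\ell_i\delta_i^2$. Therefore
$$\sum_{j=1}^{k+1}\ell_j\delta_j^2\le\ell_i|\delta_i| .$$

The vector $(\sqrt{\ell_j}\,\delta_j)_j$ is the image of $q'-q$ under a linear map that does not depend on $i$. It thus lies in a fixed subspace of dimension at most $K$. Let $\tau_1,\dots,\tau_{k+1}$ be the diagonal entries of the orthogonal projector onto that subspace. Then
$$\ell_i\delta_i^2\le\tau_i\sum_j\ell_j\delta_j^2\le\tau_i\ell_i|\delta_i|,$$
so $\ell_i|\delta_i|\le\tau_iM/\gamma$. The loss of $q'$ at point $i$ is $\ell_i/(1+\delta_i)\le\ell_i+2\tau_iM/\gamma$.

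Sum over $i$, using $\sum_i\tau_i\le K$ and (3), and take expectations. By exchangeability,
$$\mathbb E\,P[F/\phi_{\mathcal A}]\le P[F/\phi_{q^\circ}]+\frac{8MK}{\gamma(k+1)} .\tag{4}$$

**Step 3. Aggregation.** On $k$ further points of $P$, run exponential weights over the densities $\phi_{\mathcal A}$, with prior $\pi$, loss $F/\phi$ and rate $\alpha=2\gamma/M$. Let $\bar\phi_t$ be the weighted average of these densities before point $t$ is seen.

The map $u\mapsto e^{-\alpha F/u}$ is concave on $[\gamma,\infty)$. So the loss of $\bar\phi_t$ at point $t$ is at most $1/\alpha$ times the decrease of the logarithm of the total weight. By telescoping, the cumulative loss exceeds that of $\phi_{\mathcal A}$ by at most $\alpha^{-1}\log(1/\pi(\mathcal A))\le MK/\gamma$.

Return $\hat\phi=\frac1k\sum_t\bar\phi_t$. Jensen's inequality gives $\mathbb EP[F/\hat\phi]\le\mathbb EP[F/\phi_{\mathcal A}]+MK/(\gamma k)$, and (4) completes the proof. ∎

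## C Proof of Theorem 1

Fix $\mathcal A\in\mathfrak P$ and let $K=|\mathcal A|$. Choose $\phi^\star=\sum_gq^\star_g\,g\in\Phi_{\mathcal A}$ with
$$s^2:=P[r^2/\phi^\star]=\min(\rho_{\mathcal A}/d,\,L^\star),\qquad\text{and put}\qquad\lambda^2=s^2+\frac{B^2K}n .$$
By Cauchy–Schwarz,
$$L^\star\le B\,P|r|\le Bs .\tag{5}$$

### C.1 Analysis of screening

**Lemma 3.** *Almost surely, $\psi\ge1$ and $P\psi\le3$. The truncated loss*
$$\Lambda=P\Big[\min\Big(\frac{(v-\hat v)^2}{\psi},\,B^2\Big)\Big]$$
*satisfies $\mathbb E\Lambda\le28\lambda^2$.*

**Proof. Step 1. The mass of $\psi$.** Every candidate $h$ satisfies $h\ge1$, $Ph\le2$ and $\hat Ph\le\frac94$. Write $\hat\Sigma=\hat P[zz^\top]$. The matrix
$$\begin{pmatrix}\hat P[zz^\top/h]&\hat\Sigma\\ \hat\Sigma&\hat P[h\,zz^\top]\end{pmatrix}$$
is positive semidefinite. Its Schur complement gives $\hat P[zz^\top/h]^{-1}\preceq\hat\Sigma^{-1}\hat P[h\,zz^\top]\hat\Sigma^{-1}$. Since $G_t(h)\succeq n\hat P[zz^\top/h]$,
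$$P[z^\top G_t(h)^{-1}z]=\operatorname{tr}G_t(h)^{-1}\le\frac{16}{9}\cdot\frac dn\,\hat Ph\le\frac{4d}n\le1 .$$
Hence $P\psi\le3$.

**Step 2. Telescoping.** The objective defining $W_t(h)$ equals $W_t(h)+(\theta-\hat\theta_t(h))^\top G_t(h)(\theta-\hat\theta_t(h))$. Adding the next term and minimising gives the recursive residual identity (Brown et al., 1975):
$$\ell_t(h):=W_{t+1}(h)-W_t(h)=\frac{(v_{t+1}-z_{t+1}^\top\hat\theta_t(h))^2}{h(x_{t+1})+z_{t+1}^\top G_t(h)^{-1}z_{t+1}},\qquad t\ge n .$$
Let $Z_t=\int e^{-W_t/B^2}d\Pi\le1$. Using $-\log u\ge1-u$ and $1-e^{-u}\ge\frac12\min(u,1)$,
$$\log\frac{Z_t}{Z_{t+1}}=-\log\int e^{-\ell_t/B^2}d\Pi_t\ge\frac1{2B^2}\int\min(\ell_t,B^2)\,d\Pi_t .$$
Point $t+1$ has law $P$ and is independent of the first $t$ points. Averaging over $t$ therefore gives
$$\mathbb E\Lambda\le\frac{2B^2}n\,\mathbb E[-\log Z_{2n}].\tag{6}$$

**Step 3. Comparison with $\phi^\star$.** We use the shrunken simplex argument of Blum and Kalai (1999). The vector $q'_g=q^\star_g(1+\hat Pg)/(1+\hat P\phi^\star)$ lies in the simplex. With $\Pi$-probability at least $4^{-K}2^{-K}$, the partition is $\mathcal A$ and $q\ge q'/2$ coordinatewise. On this event, $h\ge\phi^\star/(2(1+\hat P\phi^\star))$. Evaluating the objective at $\theta^\star$ gives
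$$-B^2\log Z_{2n}\le B^2K\log8+2(1+\hat P\phi^\star)\sum_{i\le2n}a_i\frac{r_i^2}{\phi^\star(x_i)} .$$
By Lemma 1(b), the frame contributes at most $2n(4s^2+4B^2/n)$ to the expectation of the last term. The independent points contribute at most $6ns^2$. Substituting into (6) proves the lemma. ∎

### C.2 Analysis of repair

**Lemma 4.** $\mathbb E|\theta_0-\theta^\star|^2\le C\lambda^2$.

**Proof. Step 1. The set of large errors.** Let
$$O=\{x:|z^\top\theta^\star-\hat v|>2B\sqrt\psi\}.$$
On $O$ we have $|v-\hat v|\ge B\sqrt\psi$, so $B^2\mu(O)\le\Lambda$. Outside $O$ we have $|v-\hat v|\le3B\sqrt\psi$, so $\tilde f=0$ there.

Put $\zeta=\bar\theta-P[z\hat v]-P[z\bar f]$. Since $P[\bar f^2/\psi]\le25\Lambda$, inequality (1) gives
$$\mathbb E|\zeta|^2\le\frac{75d}n\,\mathbb E\Lambda\le\mathbb E\Lambda,\qquad\text{and}\qquad\bar\theta=\theta^\star-P[z\tilde f]+\zeta .\tag{7}$$

**Step 2. The second frame.** Write $\hat\Sigma=\hat P'[zz^\top]$, $\xi=\hat P'[zr]$ and $e_j=\beta_j-\theta^\star$. Then
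$$e_0=\hat\Sigma^{-1}\xi,\qquad\beta'_j-\theta^\star=(I-\hat\Sigma)e_j+\xi,\qquad\|I-\hat\Sigma\|\le\tfrac14 .$$
The frame is independent of $O$, so Lemma 1(c) gives
$$\mathbb E\,P[(z^\top\xi)^2\mathbf 1_O]\le\frac{4B^2d}n\,\mathbb E\mu(O)\le\mathbb E\Lambda .\tag{8}$$
Let $T=L^\star+3\hat P'r^2$. By Cauchy–Schwarz, $|\xi|^2\le\frac54\hat P'r^2$. Hence
$$|\xi|^2\le T,\qquad P(v-z^\top\beta_0)^2=L^\star+|e_0|^2\le T\le5B^2 .$$
By Lemma 1(b) and (5),
$$\mathbb ET^2\le38(L^\star)^2+72B^4/n\le72B^2\lambda^2 .\tag{9}$$

**Step 3. Bias of one round.** Condition on everything that precedes the fresh sample of round $j$. By (7), the conditional mean of $e_{j+1}$ is $\zeta-P[z\tilde f\mathbf 1_{R_j^c}]$.

Outside $R_j$ we have $|v-\hat v|\le B+|z^\top(\beta_j'-\theta^\star)|+4B\sqrt\psi$. Therefore
$$|\tilde f|\,\mathbf 1_{R_j^c}\le|z^\top(\beta'_j-\theta^\star)|\,\mathbf 1_O .$$
Bessel's inequality gives $|P[zf]|^2\le Pf^2$ for every $f$. So the squared norm of the conditional mean is at most
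$$\tfrac18|e_j|^2+4|\zeta|^2+4P[(z^\top\xi)^2\mathbf 1_O].\tag{10}$$

**Step 4. Variance of one round.** On $R_j\setminus O$ we have $|z^\top(\beta'_j-\theta^\star)|>2B$. So at such points either $|z^\top\xi|>B$ or $|z^\top(I-\hat\Sigma)e_j|>B$. Apply Markov's inequality with the second moment to the first event and with the first moment to the second:
$$\mu(R_j)\le\frac{\Lambda+T}{B^2}+\frac{|e_j|}{4B}.$$
The map $S$ is 1-Lipschitz, so $P(\tilde f-\tilde f_0)^2\le T$. By (1), the conditional variance of $e_{j+1}$ is at most
$$\frac d{2^j}\,T\mu(R_j)\le\frac d{2^j}\Big(5\Lambda+\frac{T^2}{B^2}\Big)+\frac{|e_j|^2}{16}+\frac{d^2}{4^j}\cdot\frac{T^2}{4B^2}.\tag{11}$$

**Step 5. Recursion.** We have $d/2^j\le n/2^j\le2^{H+1-j}$. Add (10) and (11), and use (7), (8), (9) and Lemma 3:
$$\mathbb E|e_{j+1}|^2\le\tfrac3{16}\,\mathbb E|e_j|^2+C\,4^{H-j}\lambda^2 .$$
Since $|e_0|^2\le5B^2$ and $(3/16)^H\le2/n$,
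$$\mathbb E|e_H|^2\le\frac{10B^2}n+4C\lambda^2\sum_{i\ge0}\Big(\frac34\Big)^i,$$
which is at most an absolute constant times $\lambda^2$. ∎

### C.3 Analysis of the Exploitation Phase

Put
$$\gamma_j=2^{-j},\qquad u_j=\theta_j-\theta^\star,\qquad\kappa=s^2+\frac{36B^2K}n,\qquad V_j=\mathbb E\,P[f_j^2/\phi_j].$$
For $j\ge1$, inequality (1) shows that $u_j$ has conditional mean zero given the past, and that $\mathbb E|u_j|^2\le dV_j/n_j$.

**Lemma 5.** *For $1\le j\le J$, $\ V_j\le(1+C\gamma_j)\kappa$.*

**Proof.** We have $f_j=r-z^\top u_{j-1}$. If $|f_j|>2B$, then $|z^\top u_{j-1}|\ge|f_j|/2$. Hence
$$f_j^2\le\min(f_j^2,4B^2)+4(z^\top u_{j-1})^2 .$$
By Cauchy–Schwarz,
$$\frac{f_j^2}{\gamma_j+(1-\gamma_j)\phi^\star}\le\frac{r^2}{(1-\gamma_j)\phi^\star}+\frac{(z^\top u_{j-1})^2}{\gamma_j}.$$
Apply Lemma 2 conditionally on $\theta_{j-1}$, with $M=4B^2$ and $\gamma k=n$. Since $\phi_j\ge\gamma_j$, we obtain
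$$V_j\le(1+2\gamma_j)\kappa+\frac{5\,\mathbb E|u_{j-1}|^2}{\gamma_j}.$$

For $j=1$, Lemma 4 gives $V_1\le C_1\kappa$ with an absolute constant $C_1\ge2$. For $j\ge2$, the last term is at most $\frac{20d}n\gamma_jV_{j-1}\le\gamma_jV_{j-1}$. By induction, $V_j\le\frac32\kappa+\frac14C_1\kappa\le C_1\kappa$. Substituting back gives $V_j\le(1+2C_1\gamma_j)\kappa$ for all $j$. ∎

### C.4 Excess risk of the algorithm

The Exploration Phase and the calls to Allocate use at most
$$5n+\sum_{j=1}^J2^{j+1}n=(2^{J+2}+1)n$$
labels, so the total is at most $m$. The definition of $J$ gives $\frac14\sqrt{m/n}<2^J\le\frac12\sqrt{m/n}$. It follows that
$$n_J\ge4^Jn,\qquad\frac1N\le\frac{1+6\sqrt{n/m}}m,\qquad\frac1N\sum_jn_j\gamma_j\le\frac{2^Jn}N+2^{-J}\le8\sqrt{n/m}.$$
The $u_j$ are martingale differences. By Lemma 5,
$$\mathbb E|\hat\theta-\theta^\star|^2\le\frac d{N^2}\sum_jn_jV_j\le\frac{1+C\sqrt{n/m}}m\Big(\min(\rho_{\mathcal A},dL^\star)+\frac{36Kb^2d^2}n\Big).$$

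Take $n=\lfloor c\varepsilon^2m\rfloor$, with $c\le\frac1{16}$ small enough that $C\sqrt{n/m}\le\varepsilon$. If $m$ exceeds a large enough multiple of $d/\varepsilon^2$, then $n\ge c\varepsilon^2m/2\ge1152\,d$. The algorithm does not depend on $\mathcal A$, so we may take the infimum over $\mathfrak P$. ∎

## D Proof of Theorem 2

The construction has one noisy stratum and many quiet ones, a few of which hide rare large labels. Labels spent searching for these are lost to the noisy stratum.

**Step 1. Inputs and strata.** Let $d_1$ be the largest power of two with $d_1\le d/2$, and let $d_0=d-d_1$. Let $K_1$ be the largest power of two with $K_1\le K-1$. Then $d_1>d/4$ and $K_1\ge K/2$. Put $Q=\max(d_1,K_1)$.

The inputs are atoms $t\,\mathbf e_i$ on the coordinate axes.

- Each of $d_0$ *noisy* axes carries one atom, with $t=1$ and mass $1/d$.
- Each of $d_1$ *quiet* axes carries the atoms $t=1,\dots,Q/d_1$, each with mass $a=d_1/(dQ)$.

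Let $D_X$ be proportional to the mass divided by $t^2$. Then $\Sigma$ is a multiple of $I$, the masses are exactly $\mu$, and $z=\sqrt d\,\mathbf e_i$ on axis $i$.

The noisy atoms form one stratum. The $Q$ quiet atoms form $K_1$ strata of equal size. Either these strata are singletons or all atoms have $t=1$. So $\|x\|_*$ is constant on each stratum, and
$$\rho_{\mathcal A}=d\,\|r\|_{\mathcal A}^2,\qquad\text{where}\qquad\|f\|_{\mathcal A}:=\sum_{A\in\mathcal A}\sqrt{\mu(A)\,P[f^2\mathbf 1_A]}\le\sqrt{Pf^2}.$$
On axis $i$, $z^\top\theta^\star$ equals the mean $\bar v_i$ of $v$ on that axis. The excess risk is $\frac1d\sum_i(\sqrt d\,\hat\theta_i-\bar v_i)^2$.

**Step 2. The prior.** Set
$$p=2^{-13},\qquad\eta=\frac1{100\varepsilon m},\qquad\Delta=\frac{pK_1d\eta^2B^2}4,\qquad\rho_0=8\eta m^2\Delta,\qquad\sigma^2=\frac{d\rho_0}{d_0^2}.$$
The conditions on $m$ and $\varepsilon$ imply $d\eta\le p$, $\ \eta/a\le4\eta Q\le1$ and $\sigma\le B/2$. All the following choices are independent.

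- On noisy axis $i$, $v=\pm\sigma$ with mean $\sigma\alpha_i$. The parameter $\alpha_i$ has the cosine-squared density on $[-\sqrt{\varepsilon/2},\sqrt{\varepsilon/2}]$, whose Fisher information is at most $20/\varepsilon$.
- Each quiet stratum is *active* with probability $p$. In an active stratum, one uniformly chosen atom receives a uniform sign. At that atom, $v$ equals this sign times $B/2$ with probability $\eta/a$, and is zero otherwise. All other quiet labels are zero.

Since $|v|\le B/2$, Assumption 1 holds. From now on, expectations include the prior. We may assume that the learner uses exactly $m$ labels. Let $\bar n$ be the expected number of labels it takes at quiet atoms.

**Step 3. Risk on the noisy axes.** We use the van Trees inequality (Gill and Levit, 1995). For a smooth one-parameter model and a $C^1$ prior density vanishing at the ends of its support, the Bayes mean squared error is at least $1/(\mathbb E\mathcal I+\mathcal I_0)$. Here $\mathcal I$ is the Fisher information of the data and $\mathcal I_0$ that of the prior.

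Let $m_i$ be the number of labels taken on axis $i$. The score for $\alpha_i$ is a sum of martingale differences, one per such label, each of conditional variance $1/(1-\alpha_i^2)\le1+\varepsilon$. Apply the inequality conditionally on the other parameters, and then use Jensen's inequality. The noisy axes contribute at least
$$\frac{\sigma^2}d\sum_{i}\frac1{(1+\varepsilon)\mathbb Em_i+20/\varepsilon}\ \ge\ \frac{\rho_0}{(1+2\varepsilon)m-\bar n}\ \ge\ \frac{\rho_0}m\Big(1-2\varepsilon+\frac{\bar n}m\Big).$$
The first step uses Cauchy–Schwarz and $20d/\varepsilon\le\varepsilon m$. The second uses $1/u\ge2-u$.

**Step 4. Risk on the quiet axes.** The posterior factorises over strata. While a stratum has returned only zeros, a given atom in it is active with posterior probability at most
$$\frac{pK_1/Q}{1-p}\le\frac{2pK_1}Q .$$
So each quiet label reveals a new sign with probability at most $(2pK_1/Q)(\eta/a)\le8pK_1\eta$. The expected number of active atoms whose sign is never revealed is therefore at least $pK_1(1-8\eta\bar n)$.

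Given the data and the set of active atoms, the unrevealed signs are independent and uniform. Each one shifts some $\bar v_i$ by $\pm d\eta B/2$. The quiet axes thus contribute at least $\Delta(1-8\eta\bar n)$.

The terms in $\bar n$ from Steps 3 and 4 cancel by the choice of $\rho_0$, and
$$\mathbb E[L(\hat w)-L^\star]\ge(1-2\varepsilon)\frac{\rho_0}m+\Delta .\tag{12}$$

**Step 5. The oracle risk.** Let $\Gamma=\frac B2\sqrt{\eta K_1}$, and let $\chi\in[0,1]$ be the fraction of active strata. Let $\mathbf 1_{\rm q}$ be the indicator of the quiet atoms. Each quiet stratum has mass at most $1/K_1$, so $\|v\mathbf 1_{\rm q}\|_{\mathcal A}\le\Gamma\chi$. Also,
$$\mathbb E\|z^\top\theta^\star\mathbf 1_{\rm q}\|_{\mathcal A}^2\le\mathbb E\,P[(z^\top\theta^\star)^2\mathbf 1_{\rm q}]=\Delta=p\,d\eta\,\Gamma^2\le p^2\Gamma^2 .$$
Hence $\|r\mathbf 1_{\rm q}\|_{\mathcal A}$ has mean at most $2p\Gamma$ and second moment at most $4p\Gamma^2$.

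The noisy stratum contributes between $\sqrt{\rho_0/(2d)}$ and $\sqrt{\rho_0/d}$ to $\|r\|_{\mathcal A}$. So every distribution in the support of the prior has
$$\rho_{\mathcal A}\ge\rho_0/2\ge c\,Kb^2d^2/(\varepsilon^3m).$$
Using $pd\,\Gamma^2=\Delta/\eta$, we also get
$$\frac{\mathbb E\rho_{\mathcal A}}m\le\frac{\rho_0+4p\Gamma\sqrt{d\rho_0}+4pd\,\Gamma^2}m=\frac{\rho_0}m+\Delta\Big(8\sqrt{2p}+\frac4{\eta m}\Big).\tag{13}$$

**Step 6. Conclusion.** By (12) and (13),
$$\mathbb E\Big[L(\hat w)-L^\star-(1+\varepsilon)\frac{\rho_{\mathcal A}}m\Big]\ge\Delta\Big(1-24\varepsilon\eta m-16\sqrt{2p}-\frac8{\eta m}\Big)=\Delta\,(0.51-800\varepsilon)\ge\frac\Delta4 .$$
Some distribution in the support of the prior therefore achieves at least $\Delta/4$. Since $\Delta\ge cKb^2d^2/(\varepsilon m)^2$, the theorem follows. ∎
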